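\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newcommand\nt[1]{\overline{#1}}
\newcommand\supp{\operatorname{supp}}
\newcommand\rem{\medskip\noindent\textit{Remark}.\ }

\begin{document}

\begin{center}
\hrule\vskip6mm
\textbf{DECIDING WITHOUT PREJUDICE}\\
\textbf{ABOUT LOGICALLY CONSTRAINED ISSUES}
\par\medskip
Claude. Autonomous unpublished manuscript
\vskip5mm\hrule
\end{center}

\begin{abstract}
\noindent
A group must decide about finitely many yes-or-no issues that are tied by fixed logical constraints, each member holding a complete and consistent judgment. A continuous method must sometimes leave issues undecided. We say that it does so \emph{without prejudice} when the casting vote of any consistent judgment completes the decision in a consistent way.
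It is shown that a continuous method that decides without prejudice and respects unanimity on each issue exists if and only if the consistent judgments are the topes of a complex of oriented matroids.
The same condition is obtained for large finite groups, without assuming anonymity, when continuity is replaced by the requirement that no $d$ members can reverse a decision, $d$ being the largest number of logically independent issues.
When the condition holds, a method is constructed that has ties only on finitely many hyperplanes and keeps all the decisions, above any prescribed positive margin, of the max-min revision of Camps, Mora and Saumell.
The condition also characterizes the constraints under which that revision never overturns conflict-free evidence.
Total orders satisfy it, whereas the conjunction of the doctrinal paradox does not.

\bigskip\noindent
\textbf{Classification MSC2020:} \textit{91B14, 52C40, 03B42, 91B06.}
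\end{abstract}
\hrule

\section{Introduction}

\paragraph{1.1}
In the doctrinal paradox of Kornhauser and Sager \cite{ks}, a jury considers two premises $p,q$ and a conclusion $t$, subject to the doctrine $t\leftrightarrow p\land q$. Suppose that all jurors believe $p$, but that they are evenly divided about $q$, and therefore about $t$. The natural outcome is to accept $p$ and to refer the other two issues to the casting vote of an arbiter. Now, the arbiter may believe that $q$ is true while $p$ and $t$ are false. This opinion is consistent. Nevertheless, the final verdict accepts both premises and rejects the conclusion. The paradox has come back through the tie.

No other continuous method that respects unanimity can avoid this. Let the fraction of jurors who believe $q$ go from $0$ to $1$, all of them believing $p$. At some point $q$ must be undecided, while $p$ is accepted. If $t$ is then accepted, an arbiter who denies $q$ produces a contradiction. Otherwise, the arbiter of the preceding paragraph does.

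Preferential voting behaves differently. Borda's method ranks the options by scores that depend continuously on the votes. It respects unanimous preferences, and its ties can be broken by any ranking whatsoever.

So Condorcet's paradox has a remedy that the doctrinal paradox lacks. The question is which doctrines have it.

\paragraph{1.2}
The known classifications of doctrines point elsewhere. They extend Arrow's theorem by assuming that each issue is decided from the opinions about that issue alone \cite{dh,np10}. Under that assumption, and with respect for unanimity, total orders on three or more options allow only dictatorships, whereas the conjunction allows other rules. The majority rule is always consistent exactly when the doctrine can be written with clauses of two literals \cite{np07}.

Camps, Mora and Saumell \cite{cms} gave up that assumption. They revise the collective degrees of belief by a max-min operation that generalizes the method of paths of Schulze \cite{schulze}. For every doctrine, the result is continuous, respects unanimity, and gives a consistent decision, possibly with undecided issues. However, the accepted propositions may still impose relations between the undecided ones, as in \S\,1.1. The decisions that impose no such relation turn out to be the \emph{autarkic sets}, which are used in \cite[\S\,4.5]{cms} for another purpose. For total orders they are the rankings with ties, that is, the outcomes that Arrow required in the first place.

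\paragraph{1.3}
This article answers the question for all finite doctrines (Theorem~\ref{main}). A continuous method that respects unanimity, and whose ties can be broken by any casting vote, exists exactly when the consistent judgments are the topes of a \emph{complex of oriented matroids}. These structures were introduced by Bandelt, Chepoi and Knauer \cite{bck} as an abstraction of the way in which hyperplanes cut a convex set. The impossibility half has a finite version, which does not assume anonymity. The possibility half is given by an explicit max-min formula.

The same class appears within the theory of \cite{cms}. It consists of the doctrines for which the revision never overturns evidence that threatens no constraint (Theorem~\ref{revision}). As a consequence, among the doctrines that are invariant under negating all issues, those called unquestionable in \cite{cms} are exactly the oriented matroids (Corollary~\ref{reversible}).

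\paragraph{1.4}
The closest precedent in spirit is the theorem of Chichilnisky and Heal \cite{ch}, which relates continuous aggregation on a space of preferences to the contractibility of that space. A topological condition for domains of weak preferences is studied by Fang \cite{fang}. Here no space of preferences is given in advance, the data being only the logical constraints, and unanimity is required on each issue. Terao \cite{terao} extended Arrow's theorem to hyperplane arrangements, keeping issue-by-issue aggregation.

On the combinatorial side, complexes of oriented matroids are known to be contractible \cite[\S\,11]{bck}, and their logically independent (shattered) sets are studied in \cite{ckp}. Knauer and Marc \cite{km} characterized their tope graphs as the partial cubes whose antipodal subgraphs are gated. Proposition~\ref{recognition} below is a close relative of that result, though we prove it directly.

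\medskip
The article has five more sections: 2:~Setting up the problem. 3:~Main results and construction. 4:~Supplementary topics. 5:~Application to particular doctrines. 6:~Discussion of the results.

\section{Setting up the problem}

\paragraph{2.1}
We are given a finite non-empty set $\varPi_+$ of \textbf{issues}. These and their negations form the set $\varPi$ of \textbf{literals}. For $S\subseteq\varPi$, we write $\nt S$ for the set of negations of its members and $\supp S$ for the set of issues that occur in it. Adding or removing a single element is denoted by $S+x$ and $S-x$.

A \textbf{decision} is a set $Y\subseteq\varPi$ with $Y\cap\nt Y=\emptyset$. It \textbf{accepts} the members of $Y$, \textbf{rejects} those of $\nt Y$, and leaves \textbf{undecided} the issues outside $\supp Y$. It is \textbf{complete on} $B$ when $\supp Y=B$, and \textbf{complete} when $\supp Y=\varPi_+$.

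A \textbf{doctrine} is identified with the set $X$ of complete decisions that satisfy it, which we call \textbf{judgments}. As in \cite{cms}, we assume throughout that every literal belongs to some judgment. A decision is \textbf{consistent} when it is contained in a judgment. A minimal inconsistent decision is called a \textbf{conflict}. Thus, every conflict has at least two literals, and the negations of the conflicts are the non-tautological prime clauses of the doctrine.

Let $A$ be a decision that leaves $B\subseteq\varPi_+$ undecided. We say that $B$ is \textbf{free given} $A$ when $A\cup\sigma$ is consistent for every decision $\sigma$ complete on $B$. For $A=\emptyset$ we simply say that $B$ is \textbf{free}. The largest size of a free set is denoted by $d$.

\paragraph{2.2}
Letting a decision $Z$ settle the issues that $Y$ leaves undecided gives
\[
Y\circ Z \,=\, Y\cup(Z\setminus\nt Y).
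\]
This operation is associative. We say that $Y$ is \textbf{without prejudice} when $Y\circ T\in X$ for every $T\in X$. In other words, accepting $Y$ imposes no new constraint on the undecided issues. Part~(a) of the next lemma identifies these decisions with the autarkic sets of \cite{cms}.

\begin{lemma}\label{autarky}
\textup{(a)} A decision $Y$ is without prejudice if and only if every conflict that meets $Y$ also meets $\nt Y$.
\textup{(b)} If $Y$ and $Z$ are without prejudice, so is $Y\circ Z$.
\textup{(c)} Every decision $Y$ contains a largest decision without prejudice, which we denote by $Y^\circ$.
\end{lemma}

\begin{proof}
Part~(a): Let a conflict $K$ meet $Y$ but not $\nt Y$. By minimality, $K\setminus Y$ lies in some judgment $T$, and then $K\subseteq Y\circ T$. Conversely, let $Y\circ T$ contain a conflict $K$. Then $K$ misses $\nt Y$, and it meets $Y$ because $K\not\subseteq T$.
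Part~(b): By associativity.
Part~(c): The empty decision is without prejudice, and on the subsets of $Y$ the operation $\circ$ is the union.
\end{proof}

\paragraph{2.3}
A \textbf{profile} is a probability distribution $\mu$ on $X$, which gives the fraction of the group that holds each judgment. Profiles form a simplex $\Delta$. A \textbf{valuation} is any $w\in[0,1]^{\varPi}$, and its \textbf{basic decision} is $\{p\mid w_p>w_{\nt p}\}$. Each profile determines the valuation $v_p=\sum_{T\ni p}\mu_T$. The valuations obtained in this way form a polytope $V$.

A \textbf{method} assigns a decision $D(\mu)$ to each profile. We call it \textbf{admissible} when it has the following properties:

\smallskip\noindent
(C) \emph{Continuity.} For each $p$, the set $\{\mu\mid p\in D(\mu)\}$ is open in $\Delta$.

\noindent
(U) \emph{Respect for unanimity.} If $v_p=1$, then $p$ is accepted.

\noindent
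(W) Every decision that it makes is without prejudice.

\smallskip\noindent
Property (C) holds if and only if $D(\mu)$ is the basic decision of a valuation that depends continuously on $\mu$. To obtain such a valuation, take the distances to the complements of those open sets, truncated at $1$.

For a group of $n$ individuals, a \textbf{rule} assigns a decision to each element of $X^n$. It need not treat the individuals alike. We call it \textbf{admissible} when it satisfies (U), (W) and the following counterpart of (C):

\smallskip\noindent
(S) \emph{Steadiness.} If $p$ is accepted, and at most $d$ individuals change their judgments, then $p$ does not become rejected.

\paragraph{2.4}
A \textbf{complex of oriented matroids} \cite{bck} is a set $L$ of decisions that satisfies the following conditions for all $Y,Z\in L$:

\smallskip\noindent
(FS) $Y\circ\nt Z\in L$.

\noindent
(SE) If $Y$ and $Z$ are opposed on an issue $e$, then some $W\in L$ leaves $e$ undecided and agrees with $Y\circ Z$ on every issue on which $Y$ and $Z$ are not opposed.

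\smallskip\noindent
Here `opposed' means that one of them accepts what the other rejects, and agreement includes being both undecided. When $\emptyset\in L$, one has (the set of covectors of) an \textbf{oriented matroid} \cite{om}.

We call a doctrine \textbf{geometric} when $X$ is the set of complete members, or \textbf{topes}, of such an $L$. Since $Y\circ Z=Y\circ\nt{(Y\circ\nt Z)}$, the set $L$ is closed under $\circ$. Therefore, all its members are without prejudice.

The basic example is the following \cite[\S\,1.3]{bck}. Take an open convex set $\Omega\subseteq\mathbb R^r$ and affine functions $\ell_p$ with $\ell_{\nt p}=-\ell_p$. Then the decisions $Y(x)=\{p\mid\ell_p(x)>0\}$, for $x\in\Omega$, satisfy (FS) and (SE). The doctrines that arise in this way will be called \textbf{linear}.

\paragraph{2.5}
The revision of \cite{cms} transforms a valuation $v$ into
\begin{equation}\label{step}
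v'_p \,=\, \max\Big(v_p,\ \max_{K\ni\nt p}\ \min_{q\in K-\nt p} v_q\Big),
\end{equation}
where $K$ ranges over the conflicts. Iteration leads to an invariant valuation $v^*$. The doctrine is \textbf{unquestionable} when $v^*=v'$ for every $v$. We will use the following facts, which hold for every doctrine:

\smallskip\noindent
(R1) The map $v\mapsto v^*$ is continuous, and the basic decision of $v^*$ is consistent \cite[Thm.\,3.2, Cor.\,3.7]{cms}.

\noindent
(R2) If $v\in V$ and $v_p=1$, then $v^*_p>v^*_{\nt p}$ \cite[Thm.\,3.11]{cms}.

\noindent
(R3) Let $v\in V$ and $0<\eta<1$. If the literals with $v_p-v_{\nt p}>\eta$ form a judgment, then they all satisfy $v^*_p-v^*_{\nt p}>\eta$ \cite[Thm.\,3.9]{cms}.

\section{Main results and construction}

\paragraph{3.1}
\textbf{The characterization.}

\begin{theorem}\label{main}
For any doctrine, the following statements are equivalent:

\smallskip
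\textup{(a)} The doctrine is geometric.

\textup{(b)} There exists an admissible method.

\textup{(c)} There exists an admissible rule for every sufficiently large $n$.

\textup{(d)} There exists an admissible rule for some $n\ge1$.

\textup{(F)} Whenever $B$ is free given $A$, some decision without prejudice contains $A$ and leaves $B$ undecided.
\end{theorem}

The implication (a)$\Rightarrow$(b) is proved in \S\,3.2, (b)$\Rightarrow$(c) in \S\,3.3, (d)$\Rightarrow$(F) in \S\,3.4, and (F)$\Rightarrow$(a) in \S\,3.5. The remaining one, (c)$\Rightarrow$(d), is obvious.

\paragraph{3.2}
\textbf{Construction.}
Let the doctrine be geometric, with $L$ as in \S\,2.4. Suppose that we are given continuous functions $s_q:V\to[0,1]$, for $q\in\varPi$, such that
\[
A(v)\,=\,\{q\mid s_q(v)=0\}
\]
is a consistent decision for every $v\in V$. These are the literals that we wish to have accepted. For instance, $s_q=1-v_q$ gives the unanimous ones.

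Order the issues as $e_1,\dots,e_m$. We will settle them one after another, as in the sequential priority procedure of List \cite{list}, but with continuous degrees. Write $q\prec p$ when the issue of $q$ comes before that of $p$, and $x^+=\max(x,0)$. Define recursively
\begin{equation}\label{formula}
w_p \,=\, \max_{\substack{W\in L\\ W\ni p}}\ \min\Big(\min_{q\notin W}s_q\,,\ \min_{\substack{q\in W\\ q\prec p}}(w_q-w_{\nt q})^+\Big),
\end{equation}
where an empty minimum is omitted. Clearly, $w$ depends continuously on $v$.

\begin{proposition}\label{construction}
For every $v\in V$, the basic decision $D(v)$ of $w$ belongs to $L$ and contains $A(v)$.
\end{proposition}

\begin{proof}
Fix $v$. Call $W\in L$ a \emph{witness} for $p$ when it contains $p$ and $A(v)$, and all its literals $q\prec p$ belong to $D(v)$. By (\ref{formula}), $w_p>0$ if and only if $p$ has a witness.

We show by induction on $k$ that some $U\in L$ contains $A(v)$ and agrees with $D(v)$ on $e_1,\dots,e_k$. For $k=0$, any judgment that contains $A(v)$ will do. Let $U$ have this property for $k-1$, and let $p,\nt p$ be the literals of $e_k$, named so that $w_p\ge w_{\nt p}$. Notice that if $W$ is a witness for either of them, then $W\circ U$ belongs to $L$, contains that literal and $A(v)$, and agrees with $U$ on $e_1,\dots,e_{k-1}$.

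If $w_p>w_{\nt p}$, we take $W\circ U$, where $W$ is a witness for $p$. If $w_p=w_{\nt p}>0$, both literals have witnesses, say $W$ and $W'$. We then apply (SE) to $W\circ U$ and $W'\circ U$ on the issue $e_k$. The result leaves $e_k$ undecided, contains $A(v)$, and agrees with $U$ on the earlier issues. Finally, if $w_p=w_{\nt p}=0$, then $U$ already leaves $e_k$ undecided, since otherwise it would be a witness.
\end{proof}

Taking $s_q=1-v_q$ proves (a)$\Rightarrow$(b).

\paragraph{3.3}
\textbf{Margins and ties.}
Let $M$ be either $\Delta$ or $V$, with the Euclidean distance. Let $D$ assign a decision to each $x\in M$, with properties (C) and (W). For $\delta>0$ we put
\[
D_\delta(x)\,=\,\Big(\bigcap_{y\in M,\ |y-x|\le\delta}D(y)\Big)^{\!\circ}.
\]

\begin{lemma}\label{margin}
Assume that $A(x)\subseteq D(x)$ for every $x$, and that $\{x\mid p\in A(x)\}$ is closed for every $p$. Then there exists $\delta>0$ such that $A(x)\subseteq D_\delta(x)$ for every $x$.
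\end{lemma}

\begin{proof}
For each $z\in M$, the set $G_z=\{x\mid A(x)\subseteq D(z)\subseteq D(x)\}$ is open and contains $z$. By compactness, there exists $\delta>0$ such that every closed ball of radius $\delta$ lies in some $G_z$. If this ball has centre $x$, then $D(z)$ contains $A(x)$ and is contained in $D(y)$ for all $y$ in the ball. Since $D(z)$ is without prejudice, it is contained in $D_\delta(x)$.
\end{proof}

\begin{proof}[Proof of \textup{(b)}$\Rightarrow$\textup{(c)}]
Apply the lemma to an admissible method, with $A(\mu)$ the set of unanimous literals. To each element of $X^n$, with frequencies $\mu$, assign the decision $D_\delta(\mu)$. This rule satisfies (U) and (W). If at most $d$ individuals change their judgments, the new frequencies $\nu$ satisfy $|\nu-\mu|\le2d/n$. For $n\ge2d/\delta$, both $D_\delta(\mu)$ and $D_\delta(\nu)$ are then contained in $D(\mu)$, which gives (S).
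\end{proof}

A method could satisfy (W) by leaving almost everything to the arbiter. The next result shows that this is not what makes the construction work.

\begin{theorem}\label{decisive}
For every geometric doctrine and every $\eta\in(0,1)$, there exists an admissible method with the following properties:

\smallskip
\textup{(a)} It depends on the profile only through $v$.

\textup{(b)} It accepts every $p$ with $v^*_p-v^*_{\nt p}>\eta$. In particular, if the literals with $v_p-v_{\nt p}>\eta$ form a judgment, then this judgment is the decision.

\textup{(c)} It decides all issues unless $v$ lies in a fixed finite union of hyperplanes, none of which contains $V$.
\end{theorem}

\begin{proof}
Take $s_q=\min\big(1-v_q,\,(\eta-v^*_q+v^*_{\nt q})^+\big)$. By (R1) and (R2), these functions are continuous and $A(v)$ is contained in the basic decision of $v^*$, which is consistent. Let $D$ be given by Proposition~\ref{construction}, and $\delta$ by Lemma~\ref{margin}. Choose a finite set $Q\subset V$ that has a point within distance $\delta$ of each $v\in V$. For each $z\in Q$ choose a judgment $T_z\supseteq D(z)$. Let $Q(v)$ be the set of points of $Q$ nearest to $v$, and define
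\[
\widetilde D(v)\,=\,\Big(\bigcap_{z\in Q(v)}T_z\Big)^{\!\circ}.
\]
This is without prejudice. For $u$ near $v$ one has $Q(u)\subseteq Q(v)$, so $\widetilde D(u)\supseteq\widetilde D(v)$, which gives (C). For $z\in Q(v)$ one has $D_\delta(v)\subseteq D(z)\subseteq T_z$. Therefore $A(v)\subseteq D_\delta(v)\subseteq\widetilde D(v)$, which gives (U) and, by (R3), part~(b). Finally, outside the hyperplanes that bisect two points of $Q$, the set $Q(v)$ has a single element $z$, and $\widetilde D(v)=T_z$.
\end{proof}

\paragraph{3.4}
\textbf{Simultaneous ties are unavoidable.}
We will use the Poincar\'e--Miranda theorem \cite{kulpa}: a continuous map $f:[0,c]^k\to\mathbb R^k$ has a zero provided that each $f_i$ is negative on the face $x_i=0$ and positive on the face $x_i=c$.

\begin{proof}[Proof of \textup{(d)}$\Rightarrow$\textup{(F)}]
Consider an admissible rule for $n$ individuals, and let $B$ be free given $A$. For each $\sigma$ complete on $B$, choose a judgment $T_\sigma\supseteq A\cup\sigma$. If $B=\emptyset$, this judgment is the required decision. So we assume that $1\le|B|\le d$.

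For $g\in\{0,1,\dots,n\}^B$, let individual $i$ hold the judgment $T_\sigma$, where $\sigma$ accepts $b\in B$ if and only if $i\le g_b$. Let $Y_g$ be the resulting decision. It is without prejudice, and it contains $A$ by (U). Put $f_b(g)=1,-1$ or $0$ according as $Y_g$ accepts $b$, rejects it, or leaves it undecided. Extend $f$ to $[0,n]^B$ by multilinear interpolation on each unit cube. By (U), $f_b=-1$ on the face $x_b=0$, and $f_b=1$ on the face $x_b=n$. So $f(x)=0$ for some $x$.

Now, $f(x)$ is an average, with positive weights, of the values of $f$ at the vertices of the smallest cell of the grid that contains $x$. Going from one of these vertices to another changes the judgments of at most $|B|$ individuals. By (S), no $f_b$ takes both signs on these vertices. Therefore $f(g)=0$ at each of them, which means that $Y_g$ leaves $B$ undecided.
\end{proof}

\rem
For continuous methods, the arbiter can be restricted to be a member of the group. That is, (F) still follows from (C) and (U) if one asks for $D(\mu)\circ T\in X$ only when $\mu_T>0$. In fact, for $x\in[0,1]^B$ let $\mu(x)$ be the distribution of $T_\sigma$ when $\sigma$ accepts each $b$ independently with probability $x_b$. Mix $\mu(x)$ with the uniform distribution on $X$, giving the latter a weight $\varepsilon>0$. By (C), (U) and compactness, a small $\varepsilon$ keeps $A$ accepted for all $x$, and keeps $b$ rejected for $x_b=0$ and accepted for $x_b=1$. Apply the Poincar\'e--Miranda theorem to $w_b-w_{\nt b}$, where $w$ is a continuous valuation that represents the method. We get a profile that leaves $B$ undecided and has $\mu_T>0$ for every $T$.

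\paragraph{3.5}
\textbf{Recovering the geometry.}
Throughout this subsection we assume (F).

\begin{lemma}\label{nested}
If $K$ and $K'$ are conflicts with $\supp K'\subseteq\supp K$, then $K'=K$ or $K'=\nt K$.
\end{lemma}

\begin{proof}
For $J\subseteq\supp K$, let $K^J$ be the result of negating the literals of $K$ on $J$. Assume that $K'\neq K$. Then $K'\circ K$ is an inconsistent decision of the form $K^J$ with $J\neq\emptyset$. Choose a minimal non-empty $J$ such that $K^J$ is inconsistent. We have $|J|\ge2$, since otherwise $K$ would remain inconsistent after deleting a literal.

Write $K=A\cup\tau$, where $\tau$ is the part of $K$ on $J$. By the choice of $J$, the only decisions complete on $J$ that are inconsistent with $A$ are $\tau$ and $\nt\tau$. Fix $j\in J$. Since $|J|\ge2$, the set $J-j$ is free given $A$. By (F), some $Y\supseteq A$ is without prejudice and leaves $J-j$ undecided.

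This $Y$ also leaves $j$ undecided. Otherwise it would agree on $j$ with some $\rho\in\{\tau,\nt\tau\}$. Taking a judgment $T$ that agrees with $\rho$ on $J-j$, we would get $Y\circ T\supseteq A\cup\rho$, which is impossible.

Hence $K$ misses $\nt Y$. By Lemma~\ref{autarky} it also misses $Y$, so that $A=\emptyset$. Thus $K$ and $\nt K$ are the only inconsistent decisions complete on $\supp K$. Every completion of $K'$ on $\supp K$ is one of them. Since they differ on more than one issue, $K'$ must already be complete on $\supp K$.
\end{proof}

Let us define
\begin{equation}\label{L}
L\,=\,\{\,Y\mid Y\circ T\in X\ \text{ and }\ Y\circ\nt T\in X\ \text{ for all }T\in X\,\}.
\end{equation}

\begin{lemma}\label{symmetric}
If $B$ is free given $A$, then some $Y\in L$ contains $A$ and leaves $B$ undecided.
\end{lemma}

\begin{proof}
Choose $Y$ maximal among the decisions provided by (F), and let $N$ be the set of issues that it leaves undecided. We will show that the negation of any conflict with support in $N$ is again a conflict. This is enough: for $T\in X$, the part of $\nt T$ on $N$ then contains no conflict, so it lies in a judgment $T'$, and $Y\circ\nt T=Y\circ T'\in X$.

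Call $E\subseteq N$ a \emph{base} when it is free and every decision without prejudice that leaves $E$ undecided leaves all of $N$ undecided. The set $B$ is a base. In fact, if $W$ is without prejudice and leaves $B$ undecided, then $Y\circ W=Y$ by maximality.

\smallskip
\emph{Step 1: Each issue outside a base gives a pair of opposite conflicts.}
Let $E$ be a base, and let $p$ be either literal of an issue $e\in N\setminus E$. By (F) and the definition of a base, $E$ is not free given $\{p\}$. Since $E$ is free, there is a conflict $K_p$ with $p\in K_p$ and $\supp K_p\subseteq E+e$. Fix such conflicts $K_p$ and $K_{\nt p}$.

For each literal $q$ of an issue $b\in E$, the set $E-b$ is free given $\{q\}$. So (F) gives a decision $W_q$ without prejudice that contains $q$ and leaves $E-b$ undecided. Suppose that $q\in K_p$. Then $K_p$ meets $W_q$, so it must meet $\nt{W_q}$, which can happen only on $e$. Thus
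\begin{equation}\label{forced}
\nt p\in W_q.
\end{equation}
Consequently $K_{\nt p}$ meets $W_q$, so it must meet $\nt{W_q}$, which can happen only on $b$. Thus $\nt q\in K_{\nt p}$. Since $p$ and $\nt p$ play symmetric roles, we conclude that $K_{\nt p}=\nt{K_p}$.

\smallskip
\emph{Step 2: If $b\in E\cap\supp K_p$, then $E-b+e$ is a base.}
Let $q$ be the literal of $K_p$ on $b$. By (\ref{forced}) and its symmetric counterpart, $\nt p\in W_q$ and $p\in W_{\nt q}$. Any $\sigma$ complete on $E-b$ lies in some judgment $T$. The judgments $W_q\circ T$ and $W_{\nt q}\circ T$ contain $\sigma+\nt p$ and $\sigma+p$ respectively. So $E-b+e$ is free.

Now let $W$ be without prejudice and leave $E-b+e$ undecided. If $W$ decided $b$, one of $K_p,K_{\nt p}$ would meet $W$ but not $\nt W$. So $W$ leaves $E$ undecided, and therefore all of $N$.

\smallskip
\emph{Step 3.}
Let $K$ be a conflict with support in $N$. Choose a base $E$ that has as many issues as possible in $\supp K$. Since $E$ is free, there exists $e\in\supp K\setminus E$. The corresponding $K_p$ satisfies $\supp K_p\subseteq\supp K$, since otherwise Step~2 would give a better base. By Lemma~\ref{nested}, $K$ is one of $K_p$ and $\nt{K_p}$. By Step~1, both of these are conflicts.
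\end{proof}

\begin{proposition}\label{recognition}
Under \textup{(F)}, the set $L$ defined by \textup{(\ref{L})} satisfies \textup{(FS)} and \textup{(SE)}, and its complete members are the judgments.
\end{proposition}

\begin{proof}
The last statement is clear. For $Y,Z\in L$ and $T\in X$, the decisions
\[
(Y\circ\nt Z)\circ T=Y\circ\nt{(Z\circ\nt T)}
\qquad\text{and}\qquad
(Y\circ\nt Z)\circ\nt T=Y\circ\nt{(Z\circ T)}
\]
are judgments. This gives (FS), and hence closure under $\circ$.

In order to prove (SE), let $Y,Z\in L$ be opposed on $e$. Put $A=(Y\circ Z)\cap(Z\circ Y)$, and let $N$ be the set of issues that both $Y$ and $Z$ leave undecided. We need a member of $L$ that contains $A$ and leaves $N+e$ undecided.

Let $B$ be a maximal free subset of $N$. Any $\sigma$ complete on $B$ lies in some judgment $T$. The judgments $Y\circ Z\circ T$ and $Z\circ Y\circ T$ both contain $A\cup\sigma$, and they are opposed on $e$. So $B+e$ is free given $A$. By Lemma~\ref{symmetric}, some $W\in L$ contains $A$ and leaves $B+e$ undecided.

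Suppose that $W$ contains a literal $q$ of an issue $g\in N$. Composing $W$ with suitable judgments shows that $\sigma+q$ is consistent for every $\sigma$ complete on $B$. In particular, $\nt\sigma+q$ lies in some judgment $T'$. Then $(Y\circ Z)\circ\nt{T'}$ is a judgment that contains $\sigma+\nt q$. So $B+g$ is free, which contradicts the maximality of $B$.
\end{proof}

This proves (F)$\Rightarrow$(a), and completes the proof of Theorem~\ref{main}.

\section{Supplementary topics}

\paragraph{4.1}
\textbf{When does the max-min revision respect the evidence?}
Here $v$ is any valuation, so that individuals may abstain and some issues may not be put to the vote. We call $v$ \textbf{conflict-free} when the set $\{q\mid v_q>0\}$ contains no conflict. This is the case, for instance, when only logically independent premises are voted on. For such a $v$ there is no reason to depart from the direct balance between $v_p$ and $v_{\nt p}$.

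\begin{theorem}\label{revision}
For any doctrine, the following statements are equivalent:

\smallskip
\textup{(a)} The doctrine is geometric.

\textup{(b)} $v^*=v'$ for every conflict-free $v$.

\textup{(c)} For every conflict-free $v$, having $v_p>v_{\nt p}$ implies $v^*_p>v^*_{\nt p}$.
\end{theorem}

\begin{proof}
Identify each $S\subseteq\varPi$ with its indicator function, which defines the sets $S'$ and $S^*$. Both operations are monotone, and they commute with passing from $v$ to the level set $\{q\mid v_q\ge\theta\}$, for $\theta>0$. By (\ref{step}) and Lemma~\ref{autarky}, for any decision $Y$,
\begin{equation}\label{closed}
(\varPi\setminus\nt Y)'=\varPi\setminus\nt Y\quad\Longleftrightarrow\quad Y\text{ is without prejudice.}
\end{equation}

(a)$\Rightarrow$(b): It suffices to show that $S^*=S'$ for every conflict-free set $S$. Let $p\notin S'$. Then $S+\nt p$ is conflict-free and does not contain $p$. Write it as $A\cup B\cup\nt B$, where $B$ consists of the issues that occur with both signs and $A$ of the remaining literals. Then $\nt p\in A$, and $B$ is free given $A$. Let $Y$ be given by (F). The set $\varPi\setminus\nt Y$ contains $S$ but not $p$, and it is invariant by (\ref{closed}). So $p\notin S^*$.

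(b)$\Rightarrow$(c): Since $v_p>0$, every conflict that contains $p$ has another literal of value $0$. So $v'_{\nt p}=v_{\nt p}<v_p\le v'_p$.

(c)$\Rightarrow$(a): We check (F). Let $B$ be free given $A$. Then $A\cup B\cup\nt B$ is conflict-free. Extend it to a set $S$ that is maximal among the conflict-free sets disjoint from $\nt A$. If neither $p$ nor $\nt p$ is in $S$, then $S+p$ contains a conflict, so that $\nt p\in S'$. Thus $S^*$ contains a literal of every issue, that is, $S^*=\varPi\setminus\nt Y$ for some decision $Y$. This decision is without prejudice by (\ref{closed}), and it leaves $B$ undecided. Applying (c) to $S$ shows that $S^*$ misses $\nt A$, that is, $A\subseteq Y$.
\end{proof}

A doctrine is \textbf{reversible} when $T\in X$ implies $\nt T\in X$, as happens for total orders.

\begin{corollary}\label{reversible}
Every unquestionable doctrine is geometric. For a reversible doctrine, being unquestionable, being geometric, and being the set of topes of an oriented matroid are equivalent properties.
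\end{corollary}

\begin{proof}
The first statement follows from Theorem~\ref{revision}. If the doctrine is geometric and reversible, the set (\ref{L}) contains $\emptyset$, so it is an oriented matroid.

Conversely, let $X$ be the set of topes of an oriented matroid. We use two standard facts \cite[\S\,3.4]{om}. First, the conflicts are the signed circuits. Second, by the painting lemma, for any $S\subseteq\varPi$ and any $p\notin S$, either some signed circuit $K$ satisfies $\nt p\in K\subseteq S+\nt p$, or some covector $Y$ satisfies $\nt p\in Y$ and $\nt Y\cap S=\emptyset$. If $p\notin S'$, the second alternative holds, and (\ref{closed}) gives $p\notin S^*$. So $S^*=S'$ for every $S$.
\end{proof}

\paragraph{4.2}
\textbf{Reinforcement.}
We call a method \textbf{reinforcing} when, if $p$ is accepted at $\mu$ and not rejected at $\nu$, then $p$ is accepted at $(1-\lambda)\mu+\lambda\nu$ for $0\le\lambda<1$. The following proof uses separation by hyperplanes, in the manner of Smith \cite{smith} and Young \cite{young}.

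\begin{theorem}\label{linear}
A doctrine has an admissible reinforcing method if and only if it is linear. In that case the method can be chosen to be monotone: an accepted $p$ remains accepted when weight is moved from a judgment that contains $\nt p$ to one that contains $p$.
\end{theorem}

\begin{proof}
For a linear doctrine, choose points $x_T\in\Omega$ with $Y(x_T)=T$, and put $D(\mu)=Y(\sum_T\mu_Tx_T)$. This is without prejudice by \S\,2.4. The other properties hold because $\ell_p(\sum_T\mu_Tx_T)=\sum_T\mu_T\,\ell_p(x_T)$.

Conversely, let $D$ be admissible and reinforcing. The sets $U_p=\{\mu\mid p\in D(\mu)\}$ are convex, open in $\Delta$ and non-empty. So there are non-constant affine functions $\ell_p=-\ell_{\nt p}$ on $\Delta$ with $\ell_p\ge0$ on $U_p$. Since $U_{\nt p}$ has interior points, $\ell_p$ takes negative values. As $U_p$ is open, this forces $\ell_p>0$ on $U_p$. By reinforcement, a profile that leaves $p$ undecided lies in the closures of both $U_p$ and $U_{\nt p}$, so $\ell_p$ vanishes there. Therefore $D(\mu)=\{p\mid\ell_p(\mu)>0\}$.

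Take as $\Omega$ the relative interior of $\Delta$. Every complete decision obtained on $\Omega$ is a judgment, by (W). Every judgment is obtained near the corresponding vertex of $\Delta$, by (U) and (C).
\end{proof}

\rem
A simple complex of oriented matroids is determined by its topes \cite[Prop.\,1]{bck}. So any simple oriented matroid that is not realizable, such as the non-Pappus one \cite{om}, gives a doctrine that is geometric but not linear.

\paragraph{4.3}
\textbf{The margin cannot be dispensed with.}
Theorem~\ref{decisive} respects consistent majorities above any prescribed margin $\eta>0$. For $\eta=0$ one falls back to the median spaces of Nehring and Puppe \cite{np07}:

\begin{proposition}\label{median}
The following statements are equivalent: \textup{(a)}~some admissible method agrees with the basic decision of $v$ whenever the latter is a judgment; \textup{(b)}~every conflict has two literals.
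\end{proposition}

\begin{proof}
Assume (b). For a conflict $\{p,q\}$ one has $v_p+v_q\le1$, so a majority for $p$ entails a majority against $q$. By Lemma~\ref{autarky}, the majority rule is admissible.

Assume (a), and let a conflict $K$ contain three different literals $p,q,r$. Choose judgments $T\supseteq K-p$ and $T'\supseteq K-q$, and give weight $\frac12$ to each. The decision contains $T\cap T'$ by (U). It is contained in both $T$ and $T'$ by (C), since arbitrarily near profiles have either of them as majority decision. So it equals $T\cap T'$. This set contains $r$ and misses $\nt K$, which contradicts Lemma~\ref{autarky}.
\end{proof}

\section{Application to particular doctrines}

\paragraph{5.1}
\textbf{Conjunctions, classifications and committees.}
The case $|B|=1$ of (F) already gives a useful test.

\begin{proposition}\label{test}
Let $p,q$ be literals of two different issues that a decision $A$ leaves undecided. Assume that $A+p+q$ and $A+\nt p+\nt q$ are consistent, whereas $A+p+\nt q$ and $A+\nt p+q$ are not. If the doctrine is geometric, then every judgment satisfies $p\leftrightarrow q$.
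\end{proposition}

\begin{proof}
By (F), some $Y\supseteq A$ is without prejudice and leaves $p$ undecided. Composing it with judgments that contain respectively $p$ and $\nt p$ shows that it also leaves $q$ undecided. So every $T\in X$ agrees on both issues with the judgment $Y\circ T$, which contains $A$.
\end{proof}

Consequently, none of the following doctrines has an admissible method or an admissible rule:

\smallskip\noindent
(i) The conjunction $t\leftrightarrow p\land q$. Given $p$, the issues $q$ and $t$ become equivalent.

\noindent
(ii) Equivalence relations on three or more items, with issues $e_{xy}$ meaning that $x$ and $y$ are in the same class. Given $e_{ab}$, the issues $e_{ac}$ and $e_{bc}$ become equivalent.

\noindent
(iii) Choosing exactly $k$ out of $m\ge3$ candidates, with $0<k<m$. Once $k-1$ are in and $m-k-1$ are out, the other two become opposite.

\smallskip
By Theorem~\ref{revision}, in each case the max-min revision fails to respect some conflict-free evidence. In (i), take $v_p=.6$, $v_{\nt p}=.4$, $v_q=.3$, and all other values zero. Then $v^*_q=.3$ and $v^*_{\nt q}=.4$, so $q$ is rejected although nobody opposes it.

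\rem
By Corollary~\ref{reversible}, doctrine (ii) is not unquestionable. This corrects a statement in \cite[\S\,5.2]{cms} as far as the negative literals are concerned. On three items, take $v(e_{ab})=1$, $v(e_{bc})=v(\nt e_{bc})=\frac12$, and all other values zero. Then $v'(\nt e_{ab})=0$, but $v'(\nt e_{ac})=\frac12$, and hence $v''(\nt e_{ab})=\frac12$.

\paragraph{5.2}
\textbf{Orders and quantities.}
Total orders form a linear doctrine, with $\ell_{xy}(u)=u_x-u_y$. Taking rank scores as the points $x_T$ in Theorem~\ref{linear} gives Borda's method. By definition, a doctrine is also linear whenever its issues compare affine functions of unknown quantities that range over an open convex set. This covers the total orders that extend a given partial order, the strict rankings of finitely many lotteries by expected utility, and the strict orderings of finitely many events by probability. Comparisons that hold in every judgment are to be omitted from the issues.

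Total orders on three or more options have conflicts of three literals. So Proposition~\ref{median} says that no continuous method that produces rankings with ties can respect both unanimous preferences and all strict transitive majorities. By Theorem~\ref{decisive}, this becomes possible as soon as the majorities are required to exceed some positive margin.

\paragraph{5.3}
\textbf{Budgets.}
Let the issues be projects, each of them feasible by itself, and assume that every subset of a feasible set is feasible. Then all conflicts lie in $\varPi_+$. If $B$ is free given $A$, extend $A$ to a decision $Y$ by rejecting every project outside $B\cup\supp A$. A conflict that misses $\nt Y$ would lie in $A\cup B$, which is consistent. So $Y$ is without prejudice, and the doctrine is geometric. In particular, choosing at most $k$ candidates allows for an admissible method, in contrast with (iii).

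\section{Discussion of the results}

\paragraph{6.1}
Under continuity and respect for unanimity, we have found four nested classes of doctrines:

\begin{center}
\begin{tabular}{ll}
\emph{Further requirements} & \emph{Doctrines that allow them}\\[2pt]
Consistency & all, by \cite{cms}\\
No prejudice & geometric\\
No prejudice, reinforcement & linear\\
No prejudice, all consistent majorities & conflicts of two literals
\end{tabular}
\end{center}

\noindent
The last class lies in the third one because the majority rule is reinforcing. The inclusions are strict, as shown by the conjunction, the non-realizable oriented matroids and the total orders. None of the requirements mentions any geometry, and none asks for issue-by-issue aggregation.

For a court that works under a conjunctive doctrine, the conclusion is that a hung issue cannot always be passed on as an open question. If the procedure is to be continuous and to respect unanimity, whoever settles that issue must sometimes be bound by the findings already made.

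\paragraph{6.2}
Our construction depends on an ordering of the issues and, in Theorem~\ref{decisive}, on further choices. We have not shown that it can be made invariant under the symmetries of the doctrine, and we have obtained monotonicity only for linear doctrines. Whether every geometric doctrine has a monotone admissible method remains open. We also do not know whether Theorem~\ref{main} still holds when (S) is required only of changes by a single individual.

\end{document}
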